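# The Approximability of Multiagent Planning with Nonnegative Shared Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact planners for transition-independent decentralized MDPs take exponential time as the number of interactions grows. We study what can be guaranteed in polynomial time when rewards are nonnegative. Suppose that each agent takes part in at most $d$ shared rewards and that each shared reward involves at most $r$ agents. For fixed $r$ and any number of agents, we achieve approximation ratio $O(d^{1-1/r})$, and we show that this exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For two agents with $k$ shared rewards, algorithms that rely only on $(k/s)^{\Theta(s)}$ best responses have optimal ratio $\Theta(\sqrt{k/s})$. For two deterministic agents whose shared rewards are tied to events, we achieve ratio $O(k^{1/3})$ and prove this exponent optimal under the randomized Exponential Time Hypothesis. For two stochastic agents the optimal exponent is $1/2$, provided that a planted problem introduced here is hard. We prove that low-degree polynomial tests cannot solve that problem.

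## 1. Introduction

We determine how well a team of independent agents can be coordinated in polynomial time. Each agent controls and observes its own Markov decision process (MDP). The agents cannot communicate during execution, and they are coupled only by rewards that depend on what several of them do. This model is the transition and observation independent decentralized MDP (Becker, Zilberstein, Lesser, & Goldman, 2004), which we abbreviate as DEC-MDP. Solving it optimally is NP-complete (Goldman & Zilberstein, 2004).

Petrik and Zilberstein (2009) expressed the two-agent problem as a separable bilinear program and solved it by repeatedly computing best responses. Their algorithm is fast when the agents interact in few ways. Its offline bound, however, is exponential in the number of interactions, and they doubted that their approach would extend beyond a few agents. Planners for networks of agents (Nair, Varakantham, Tambe, & Yokoo, 2005) and later heuristic search methods (Dibangoye, Amato, & Doniec, 2012) also lack polynomial-time guarantees on solution quality. Such guarantees are known for submodular rewards (Kumar, Varakantham, & Kumar, 2017), but submodularity excludes a bonus that is paid only when two agents both do their part.

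We study rewards of exactly this kind. The table gives the ratios that we achieve and the ratios that we rule out, for every fixed $\epsilon>0$. All rewards are nonnegative.

| Setting | Achieved | Ruled out | Condition for the lower bound |
|---|---|---|---|
| Any number of agents, $d$ shared rewards per agent, fixed arity $r$ | $1+(rd)^{1-1/r}$ | $d^{1-1/r-\epsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Two agents, $k$ shared rewards, $(k/s)^{\Theta(s)}$ best responses | $1+4\sqrt{k/s}$ | $o(\sqrt{k/s})$ | access by best responses only |
| Two deterministic agents, $k$ event rewards | $1+(2k)^{1/3}$ | $k^{1/3-\epsilon}$ | randomized ETH |
| Two stochastic agents, $k$ shared rewards | $1+\sqrt k$ | $k^{1/2-\epsilon}$ | Assumption 14 |

The first row shows that the attainable quality depends on the number of interactions per agent. The team size, the horizon and the sizes of the local MDPs affect only the running time. The second row gives the tradeoff between effort and quality for best-response methods. The last two rows indicate that uncertainty changes the exponent for two agents. Assumption 14 is a new average-case assumption. Under randomized ETH alone, we place the exponent for two stochastic agents between $1/3$ and $1/2$.

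Section 2 defines the model, and Section 3 treats teams of any size. Section 4 analyzes best-response algorithms. Sections 5 and 6 treat two deterministic and two stochastic agents. Section 7 relates the results to bilinear programming and lists open questions.

## 2. Formulating Planning Problems with Shared Rewards

Each agent $j$ has a finite acyclic MDP, given explicitly with rational data. Any finite-horizon MDP has this form once time is included in the state. A policy determines a vector $x_j$ whose entries are the probabilities of using each state-action pair. These vectors form a polytope $X_j$ described by the usual flow constraints, and its vertices correspond to deterministic policies.

**Definition 1.** A *feature* of agent $j$ is a rational affine function that is nonnegative on $X_j$. In a *DEC-MDP with nonnegative rewards*, each agent has a *local reward* $\ell_j$, which is a feature. There are also $k$ *shared rewards*. Shared reward $i$ has a set $I_i$ of at least two agents and a feature $\phi_{ij}$ for each $j\in I_i$. The problem is

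$$
\underset{x_j\in X_j}{\text{maximize}}\quad f(x)=\sum_j \ell_j(x_j)+\sum_{i=1}^k\ \prod_{j\in I_i}\phi_{ij}(x_j). \tag{1}
$$

The *arity* $r$ is the largest size of a set $I_i$. The *degree* $d$ is the largest number of sets $I_i$ that contain the same agent.

**Definition 2.** An *event* is a set of state-action pairs of one agent, of which no trajectory uses more than one. An *event reward* pays an amount $c_i\ge0$ when a specified event occurs for every agent in $I_i$.

The agents are independent, so the expected value of an event reward is $c_i$ times a product of probabilities. It therefore has the form in Eq. (1).

**Example 3.** *In a rendezvous problem, two agents earn a unit reward if they end at the same one of $k$ sites. This is a DEC-MDP with $k$ event rewards. More generally, a bilinear term $x^{\mathsf T}Ry$ with $R\ge\mathbf 0$ is a sum of shared rewards, one for each nonzero column of $R$. A reward for at least one of two agents completing a task also fits Definition 1, since its probability is $p+(1-p)q$.*

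We write $f^*$ for the optimal value. An algorithm has *ratio* $\rho$ if it returns a solution of value at least $f^*/\rho$. Nonnegativity is needed for this measure to be useful: if a constant may be subtracted, it is NP-hard even to decide whether $f^*>0$.

Since $f$ is affine in each $x_j$, replacing each policy in turn by a deterministic best response never lowers the value. We therefore allow randomized policies in our algorithms and consider only deterministic ones in upper bounds on $f^*$.

We use one form of the Chernoff bound repeatedly. If $Z$ is a sum of independent indicator variables, then

$$
\Pr[Z\ge R]\le 2^{-R}\quad\text{whenever } R\ge 6\,\mathbf E[Z]. \tag{2}
$$

## 3. Planning for Any Number of Agents

An agent can commit to a single shared reward, or it can spread its effort over many. We show that the better of these two choices has the optimal exponent.

### 3.1 The Algorithm

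Let $\mu_{ij}$ be the maximum of $\phi_{ij}$ on $X_j$. Then $w_i=\prod_{j\in I_i}\mu_{ij}$ is the largest value that shared reward $i$ can take. We discard rewards with $w_i=0$ and solve the following linear program.

$$
\begin{aligned}
\underset{x,t}{\text{maximize}}\quad &\sum_i w_it_i\\
\text{subject to}\quad &0\le t_i\le \phi_{ij}(x_j)/\mu_{ij}\quad \forall i,\ \forall j\in I_i\\
&x_j\in X_j\quad\forall j
\end{aligned}\tag{3}
$$

This is the standard relaxation of a product (McCormick, 1976). Trevisan (1998) used it in a similar way for constraint satisfaction.

---

**Algorithm 1**: SpreadOrCommit

1. Let $x^{(1)}$ maximize every local reward.
2. Let $x^{(2)}$ be part of an optimal solution of Eq. (3).
3. Scan the shared rewards by decreasing $w_i$. Select a reward if none of its agents belongs to a reward already selected. In $x^{(3)}$, the agents of each selected reward maximize their features for it, and the other agents act arbitrarily.
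4. Return the best of the three solutions.

---

**Theorem 4.** *For DEC-MDPs with nonnegative rewards, Algorithm 1 runs in polynomial time and has ratio $1+(rd)^{1-1/r}$. For two agents it has ratio $1+\sqrt k$.*

*Proof.* Let $\hat f$ be the value returned. Let $(x^{(2)},t)$ solve Eq. (3) with value $U$, and put $W=\sum_iw_i$. A product of numbers in $[0,1]$ is at most their minimum. Hence the shared rewards of any solution sum to at most $U$. Its local rewards sum to at most $f(x^{(1)})$, so $f^*\le \hat f+U$.

Each selected reward accounts for at most $rd$ rewards of no greater weight, namely itself and those that it excludes. Thus $W\le rd\,\hat f$. Since $t_i\le1$, we also have $\hat f\ge f(x^{(2)})\ge\sum_iw_it_i^r$. Hölder's inequality gives

$$
U\le\Big(\sum_iw_it_i^r\Big)^{1/r}W^{1-1/r}\le (rd)^{1-1/r}\hat f .
$$

For two agents, $W\le k\max_iw_i\le k\hat f$, and so $U\le\sqrt k\,\hat f$. □

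The sum of $U$ and the maximal local rewards is an online upper bound on $f^*$. The proof shows that it certifies the stated ratio on every instance.

### 3.2 A Matching Lower Bound

We use the following result of Minzer and Zheng (2025, Theorem 1.4). The form of the constraints is that of the construction in their Section 3.3. The case $r=2$ is due to Minzer and Zheng (2024).

**Theorem 5 (Minzer and Zheng).** *For every $r\ge2$ and $\eta>0$ there are arbitrarily large $q$ with the following property. Consider weighted constraint systems whose variables have at most $q$ labels. Each constraint involves $r$ distinct variables and requires $\pi_1(\sigma_1)=\dots=\pi_r(\sigma_r)$, where the $\sigma_j$ are their labels and the $\pi_j$ are given maps into $\{1,\dots,q\}$. It is NP-hard to distinguish systems in which a $0.95$ fraction of the weight can be satisfied from those in which at most a $q^{1-r+\eta}$ fraction can.*

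Each such constraint is a sum of only $q$ event rewards, whatever its arity. It remains to bound the degree, which we do by random sparsification, as in the work of Lee and Manurangsi (2024).

**Theorem 6.** *Fix $r\ge2$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are arbitrarily large constants $d$ for which no polynomial-time algorithm has ratio $d^{1-1/r-\epsilon}$ on DEC-MDPs of arity $r$ and degree at most $d$. This holds for unit event rewards and agents that make one deterministic move.*

*Proof.* Apply Theorem 5 with $\eta=\epsilon$ and a large $q$. Let the system have $N$ variables, and regard its weights as a probability distribution. If a random constraint contains variable $v$ with probability $\nu_v$, create $\lceil N\nu_v\rceil$ agents that are copies of $v$. There are at most $(r+1)N$ agents, and the move of an agent is to choose a label.

Sample $K=Nq^{r-1}$ constraints independently. In each sample, replace every variable by a uniformly random copy. A given agent then appears in a given sample with probability at most $1/N$. Delete a sample if one of its agents appears in more than $10rq^{r-1}$ other samples. By Markov's inequality, each sample is deleted with probability at most $0.1$.

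For every remaining sample and every $z\in\{1,\dots,q\}$, pay a unit reward when all $r$ of its agents choose labels that map to $z$. The degree is at most $d=11rq^r$. The value of a joint policy is the number of remaining samples that it satisfies.

Suppose that a labeling satisfies a $0.95$ fraction of the weight, and let all copies follow it. The expected fraction of samples that are violated or deleted is at most $0.15$. Hence $f^*\ge K/2$ with probability at least $0.7$.

Now suppose that no labeling satisfies more than a $q^{1-r+\epsilon}$ fraction. Fix a label for every agent. Choosing a random copy of each variable yields a random labeling of the original system. Therefore each sample is satisfied with probability at most $q^{1-r+\epsilon}$. By Eq. (2), at least $6Nq^\epsilon$ samples are satisfied with probability at most $2^{-6Nq^\epsilon}$. There are at most $q^{(r+1)N}$ joint policies. For large $q$ it follows that $f^*\le6Nq^\epsilon$ with probability at least $0.99$.

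The two cases differ by a factor of $q^{r-1-\epsilon}/12$. For large $q$ this exceeds $d^{1-1/r-\epsilon}=O(q^{r-1-r\epsilon})$. □

## 4. Offline Bounds for Best-Response Algorithms

The instances in Theorem 6 have many agents. From now on there are two agents, with policies $x$ and $y$, and we write shared reward $i$ as $p_i(x)q_i(y)$. We discard rewards for which $p_i$ is identically zero.

A *best-response call* gives one agent a price for each of its features. It returns a policy that maximizes the priced sum, together with the feature values of that policy. A *best-response algorithm* learns about the agents only through such calls, and it outputs mixtures of the policies it has received. Iterated best response is an algorithm of this kind, and so is the basic version of the algorithm of Petrik and Zilberstein (2009).

### 4.1 Balanced Policies

We first find a policy that is not far behind any other policy on most features. It is an approximate Nash bargaining point, and we compute it by an update in the style of Khachiyan (1996).

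**Lemma 7.** *For any set $J$ of $n\ge1$ shared rewards, $O(n\log 2n)$ best-response calls suffice to find a policy $\bar x$ with $p_i(\bar x)>0$ for $i\in J$ and*

$$
\sum_{i\in J}\frac{p_i(x)}{p_i(\bar x)}\le 2n\quad\text{for all policies }x. \tag{4}
$$

*Proof.* Start with the average of $n$ policies, one maximizing each $p_i$. The product $\prod_{i\in J}p_i(\bar x)$ is then at least $n^{-n}$ times the product of the maxima. One call, with prices $1/p_i(\bar x)$, tests Eq. (4). If $x$ violates it, replace $\bar x$ by $(\bar x+\theta x)/(1+\theta)$, where $\theta=1/(2n)$. This multiplies the product by

$$
\frac{\prod_{i\in J}\big(1+\theta\, p_i(x)/p_i(\bar x)\big)}{(1+\theta)^n}\ \ge\ \frac{1+2n\theta}{\sqrt e}\ >\ 1.2 .
$$

There are therefore at most $6n\ln n$ updates. □

We call such a policy *balanced for $J$*.

---

**Algorithm 2**: BalancedResponse($s$)

1. Record the pair of policies that maximize the local rewards.
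2. Compute a policy $\bar x$ balanced for all shared rewards. Record it together with the best response of agent 2.
3. For every nonempty set $J$ of at most $s$ shared rewards, compute a policy $\bar x_J$ balanced for $J$. For every vector of positive integers $(n_i)_{i\in J}$ with sum at most $3|J|$:
   - let $y$ maximize $\sum_{i\in J}n_i\,p_i(\bar x_J)\,q_i(y)$;
   - record $y$ together with the best response of agent 1.
4. Return the best recorded pair.

---

**Theorem 8.** *For two agents with nonnegative rewards and any integer $1\le s\le k/2$, Algorithm 2 makes $(k/s)^{O(s)}$ best-response calls and has ratio $1+4\sqrt{k/s}$.*

*Proof.* There are at most $(ek/s)^s$ sets $J$, and at most $8^s$ integer vectors for each. With Lemma 7, this gives the number of calls.

Let $(x^*,y^*)$ be optimal, let $z_i=p_i(x^*)q_i(y^*)$, and let $\hat f$ be the value returned. The local rewards contribute at most $\hat f$ to $f^*$. Call $i$ *heavy* if $p_i(x^*)>2\sqrt{k/s}\;p_i(\bar x)$. Step 2 gives $\hat f\ge\sum_ip_i(\bar x)q_i(y^*)$, so the rewards that are not heavy contribute at most $2\sqrt{k/s}\,\hat f$.

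By Eq. (4), at most $\sqrt{ks}$ rewards are heavy. If there are none, we are done. Otherwise let $J$ consist of the $s$ heavy rewards with the largest $z_i$, or of all of them if there are fewer. The heavy rewards contribute at most $\sqrt{k/s}\sum_{i\in J}z_i$.

Put $n_i=1+\lfloor p_i(x^*)/p_i(\bar x_J)\rfloor$. By Eq. (4), Step 3 considers this vector. Its prices $\lambda_i=n_ip_i(\bar x_J)$ satisfy $p_i(x^*)\le\lambda_i\le p_i(x^*)+p_i(\bar x_J)$. For the response $y$ to these prices,

$$
\sum_{i\in J}z_i\le\sum_{i\in J}\lambda_iq_i(y^*)\le\sum_{i\in J}\lambda_iq_i(y)\le f(x^*,y)+f(\bar x_J,y)\le2\hat f .
$$

The heavy rewards thus also contribute at most $2\sqrt{k/s}\,\hat f$. □

### 4.2 Optimality of the Tradeoff

For the lower bound we hide one valuable policy behind a Euclidean ball. Related constructions appear in oracle bounds for diameters (Brieden et al., 2001) and for submodular functions (Goemans, Harvey, Iwata, & Mirrokni, 2009).

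**Theorem 9.** *Let $s\ge1$ and $k\ge1024s$. For every randomized best-response algorithm that makes at most $(k/s)^s$ calls, there is a two-agent instance with $k$ nonnegative shared rewards on which, with probability at least $0.9$, the value returned is at most $32\sqrt{s/k}\,f^*$.*

*Proof.* Let $B(\tau)$ be the nonnegative part of the Euclidean ball of radius $\tau$ in $\mathbb R^k$. Choose a rational polytope $P$ with $B(3\sqrt s)\subseteq P\subseteq B(4\sqrt s)$. Each agent makes one move and has no local reward. It has an action for each vertex of $P$, whose feature vector is that vertex. Both agents also have a hidden action with feature vector $\mathbf 1_S$, where $S$ contains each index independently with probability $\delta=\sqrt{s/k}$. A call returns the hidden action only when it is strictly best.

Fix prices $\lambda$ with positive part $\lambda^+$. Some vertex of $P$ earns at least $3\sqrt s\,\|\lambda^+\|_2$. The hidden action earns at most $Z=\sum_{i\in S}\lambda_i^+$, and $\mathbf E[Z]\le\sqrt s\,\|\lambda^+\|_2$. For $\delta<1/2$ and $\tau>0$, the inequality of Kearns and Saul (1998) gives

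$$
\Pr\big[Z>\mathbf E[Z]+\tau\|\lambda^+\|_2\big]\le\exp\Big(-\tau^2\,\frac{\ln((1-\delta)/\delta)}{1-2\delta}\Big)\le\delta^{\tau^2}.
$$

With $\tau=2\sqrt s$, the hidden action is strictly best with probability at most $(s/k)^{2s}$.

Run the algorithm on the agents without the hidden action. Its calls are then independent of $S$. With probability at least $1-(s/k)^s$, adding the hidden action changes none of the answers. In that case both output policies have feature vectors in $P$, and their value is at most $16s$.

On the other hand, $f^*\ge|S|\ge\sqrt{ks}/2$ with probability at least $1-e^{-4}$. Both statements hold with probability above $0.9$. Averaging over $S$ gives a fixed instance. □

The instances in this proof have exponentially many actions. An algorithm that reads the MDPs may therefore do better, and for deterministic agents it can.

## 5. Two Deterministic Agents

An agent is *deterministic* if it has one initial state and every action has one successor. Its policy is then a path. The difficulty is that the two agents may meet the shared events in unrelated orders.

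### 5.1 The Algorithm

Dynamic programming can collect rewards that the agents meet in the same order or in opposite orders. This works well when the optimal plan earns few shared rewards. When it earns many, a balanced policy works well.

**Theorem 10.** *For two deterministic agents with nonnegative local rewards and $k$ event rewards, there is a polynomial-time algorithm with ratio $1+(2k)^{1/3}$.*

*Proof.* Represent each agent by an acyclic graph with one source and one sink. Replace each action by a path with one edge labeled $i$ for every event $i$ that contains the action. An action in no event remains an unlabeled edge. By Definition 2, no label repeats on a source-to-sink path.

In the product of the two graphs, allow either agent to advance alone for no gain. Also allow both to advance along edges with the same label $i$, for a gain of $c_i$. A longest path yields a pair of plans whose label sequences have a common subsequence of maximum weight. The value of this pair is at least that weight. Repeat the computation with the graph of agent 2 reversed.

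Return the best of these two pairs and the two pairs from Steps 1 and 2 of Algorithm 2. Let $\hat f$ be its value. Fix an optimal pair of paths, and let $S$ be the set of shared rewards that it earns. It suffices to prove that $\sum_{i\in S}c_i\le(2k)^{1/3}\hat f$.

Order $S$ as agent 1 meets it. Let $A_i$ be the largest weight of a subsequence ending in $i$ that agent 2 meets in the same order. Define $B_i$ likewise for the opposite order. Both are at most $\hat f$. If $i$ precedes $i'$, then $A_{i'}\ge A_i+c_{i'}$ or $B_{i'}\ge B_i+c_{i'}$. The open squares $(A_i-c_i,A_i)\times(B_i-c_i,B_i)$ are thus disjoint subsets of $[0,\hat f]^2$, and

$$
\sum_{i\in S}c_i^2\le\hat f^{\,2}.
$$

This is the weighted Erdős–Szekeres argument (Tidor, Wang, & Yang, 2016).

Next, let $\bar p_i$ be the probability of event $i$ under the balanced policy. Eq. (4), applied to the optimal path of agent 1, gives $\sum_{i\in S}1/\bar p_i\le2k$. The best response of agent 2 gives $\hat f\ge\sum_{i\in S}c_i\bar p_i$. By the Cauchy–Schwarz inequality, $(\sum_{i\in S}\sqrt{c_i})^2\le2k\hat f$. Hölder's inequality combines the two bounds:

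$$
\sum_{i\in S}c_i\le\Big(\sum_{i\in S}c_i^2\Big)^{1/3}\Big(\sum_{i\in S}\sqrt{c_i}\Big)^{2/3}\le(2k)^{1/3}\hat f. \qquad\square
$$

### 5.2 A Matching Lower Bound

The randomized Exponential Time Hypothesis (ETH) states that no bounded-error algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$. We use it together with the quasilinear PCP theorem (Dinur, 2007; Ben-Sasson & Sudan, 2008).

**Theorem 11 (Dinur; Ben-Sasson and Sudan).** *There are constants $c,B,\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $O(N\log^cN)$ clauses, in which each variable occurs at most $B$ times. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the new clauses.*

Our reduction starts from the agreement game on random sets of clauses due to Dinur and Manurangsi (2018). We make the number of sets much larger than the formula. Each agreement test can then be hashed to few event rewards without losing the gap. In this regime, soundness follows from the next lemma, which is proved in Appendix A.

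**Lemma 12.** *For every $0<\epsilon<1$ there is an integer $K\ge1/\epsilon$ such that the following holds for all large $n$ and all integers $2\le h\le n^{1/K}$. Every graph with $n$ vertices and at least $n^{1+2\epsilon}$ edges has $h$ vertices that are pairwise linked. Here two vertices are linked if they are adjacent, or if they are joined by $h$ paths whose interiors are disjoint and have at most $L=\lceil K\log\log n\rceil$ vertices each.*

**Theorem 13.** *Under randomized ETH, for every $\epsilon>0$, no polynomial-time algorithm has ratio $k^{1/3-\epsilon}$ for two deterministic agents with $k$ unit event rewards and no local rewards.*

*Proof.* Assume $\epsilon<1/3$. Take a formula from Theorem 11 with $M$ clauses, where $M$ is large. With $K$ from Lemma 12, put

$$
D=M^K,\qquad \alpha=(\log M)^{-c-1},\qquad h=\lceil M^{1/4}\rceil,\qquad L=\lceil K\log\log 2D\rceil .
$$

*Construction.* Create $D$ *views* for each agent. A view contains each clause independently with probability $\alpha$. With probability $1-o(1)$, all views have at most $2\alpha M$ clauses, and we abort otherwise. An agent passes through a chain of $D$ states, one for each of its views. In each state it chooses an assignment to the variables of the view that satisfies the clauses of the view. If some view has no such assignment, the formula is unsatisfiable and we stop.

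For every view $u$ of agent 1 and view $v$ of agent 2, draw an independent uniformly random function $H_{uv}$. It maps assignments of the variables common to $u$ and $v$ into $\{1,\dots,D\}$. Shared reward $(u,v,z)$ pays 1 when $H_{uv}$ maps both the assignment chosen for $u$ and the assignment chosen for $v$ to $z$.

There are $k=D^3$ event rewards. The instance has size $2^{O(\alpha M)}\mathrm{poly}(D)=2^{o(N)}$. If the formula is satisfiable, then $f^*=D^2$. From now on, suppose that it is unsatisfiable.

*A covering property.* Say that a group of views *covers* a clause if every view in the group contains it. With probability $1-o(1)$, any $h$ disjoint nonempty groups of at most $L$ views each leave fewer than $h$ clauses uncovered. Indeed, a union bound over the groups and over sets of $h$ clauses bounds the failure probability by

$$
(2D+1)^{hL}M^h\exp(-h^2\alpha^L).
$$

This tends to zero because $\alpha^L=M^{-o(1)}$ and $L\log D=M^{o(1)}$. Fix views with this property.

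*Few pairs agree.* Fix a plan for each agent. Join $u$ to $v$ if they belong to different agents and their assignments agree on all common variables. We claim that this graph has fewer than $(2D)^{1+2\epsilon}$ edges. Otherwise, Lemma 12 gives $h$ pairwise linked views.

Consider two of them that are not adjacent. The interiors of their $h$ connecting paths are disjoint groups. Suppose that a variable common to the two views occurs in a clause covered by one of these groups. Then every view on that path assigns the variable, and consecutive views give it the same value. Hence the two views can disagree only on variables of uncovered clauses, of which there are fewer than $3h$.

In total, the $h$ linked views disagree on at most $2h^3$ variables. Give each variable the value it has in any one of these views that contains it, and set the remaining variables arbitrarily. A violated clause either contains a disputed variable or belongs to none of the $h$ views. By the covering property for single views, at most $2Bh^3+h=O(M^{3/4})$ clauses are violated. This is less than $\gamma M$, a contradiction that proves the claim.

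*Few hashes collide.* For fixed plans, each disagreeing pair of views earns a reward independently with probability $1/D$. The expected number of such rewards is at most $D$. By Eq. (2), it reaches $2DM$ with probability at most $2^{-2DM}$. There are at most $2^{12\alpha DM}\le2^{DM}$ pairs of plans. With probability $1-o(1)$, therefore,

$$
f^*\le(2D)^{1+2\epsilon}+2DM\le10D^{1+2\epsilon}.
$$

The two cases differ by a factor of $D^{1-2\epsilon}/10$, which exceeds $k^{1/3-\epsilon}=D^{1-3\epsilon}$. An algorithm with the latter ratio would decide 3-SAT in time $2^{o(N)}$. □

## 6. Two Stochastic Agents

Theorem 13 applies to stochastic agents as well, but the dynamic program of Theorem 10 does not. We now construct rendezvous problems of size polynomial in $k$ in which the agents alternate between observing and deciding. Repeating this over many rounds makes their feasible sets behave like the ball in Theorem 9.

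The construction is based on the following random objects. Fix an integer $t\ge2$ and let $D$ grow. There are $k=D^{2t}$ *sites* and $D^3$ *questions*, and each question has $D^5$ *answers*.

- In the *null distribution*, each pair of a question $u$ and a site $i$ is *active* independently with probability $1/D$. For each active pair and each answer $a$, site $i$ is placed in the list $A_{ua}$ independently with probability $1/D$.
- In the *planted distribution*, we additionally choose a uniformly random answer $a_u$ for each question, and a set $S$ that contains each site independently with probability $D^{-t-1}$. Every site of $S$ that is active for $u$ is added to $A_{ua_u}$.

**Assumption 14.** For every fixed $t\ge2$, no randomized algorithm with running time polynomial in $D$ can distinguish these distributions, given the active pairs and the lists, with error probability tending to zero.

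The parameters are chosen according to the log-density principle (Bhaskara et al., 2010; Chlamtáč et al., 2017). We do not know how to derive the assumption from a standard one. The next proposition, proved in Appendix A, gives the customary evidence for it (Kunisky, Wein, & Bandeira, 2019).

**Proposition 15.** *With probability $1-o(1)$ over the active pairs, the following holds conditionally on them. Every polynomial $g$ of degree at most $\frac12D^{1/(4t+4)}$ in the list membership indicators satisfies*

$$
\big|\mathbf E_{\rm planted}[g]-\mathbf E_{\rm null}[g]\big|\le D^{-1/2}\sqrt{\mathrm{Var}_{\rm null}[g]} .
$$

**Theorem 16.** *Under Assumption 14, for every $\epsilon>0$, no polynomial-time algorithm has ratio $k^{1/2-\epsilon}$ for two-agent rendezvous problems with $k$ sites. This holds for identical agents that make $O(1/\epsilon)$ decisions each.*

*Proof.* Assume $\epsilon<1/2$ and take $t=\lceil3/\epsilon\rceil$. In each of $t$ rounds, an agent receives a uniformly random question and chooses an answer. Its state records all questions and answers so far. After the last round, a uniformly random site is drawn. The agent ends at this site if it lies in all $t$ chosen lists, and otherwise ends at no site. The MDP has size polynomial in $D$.

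Say that a site *survives* if it lies in all lists chosen so far. For a given policy, let $p_i$ be the probability that site $i$ survives all rounds. Two policies with vectors $p$ and $q$ have value $p^{\mathsf T}q/k^2$. With probability $1-o(1)$, every site is active for between $D^2/2$ and $2D^2$ questions, and we assume this below. Constants may depend on $t$.

In the planted case, $|S|\ge D^{t-1}/2$ with probability $1-o(1)$. If both agents use the planted answers, then $p_i=q_i\ge(2D)^{-t}$ for all $i\in S$. Hence

$$
k^2f^*=\Omega(D^{-t-1}). \tag{5}
$$

In the null case, fix a set $W$ of sites and an answer $a_u$ for each question. The sum $\sum_u|W\cap A_{ua_u}|$ is binomial with mean $D|W|$. By Eq. (2), it exceeds $6D|W|+D^4$ with probability at most $2^{-6D|W|-D^4}$. There are at most $k^w$ sets of size $w$, and $2^{O(D^3\log D)}$ choices of answers. A union bound shows that, with probability $1-o(1)$,

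$$
\mathbf E_u\Big[\max_a|W\cap A_{ua}|\Big]\le\frac{6|W|}{D^2}+D\quad\text{for all }W. \tag{6}
$$

Now fix any policy and a nonempty set $W$. Apply Eq. (6) in each round to the surviving part of $W$. After $j$ rounds, the expected number of survivors is at most $(6/D^2)^j|W|+2D$. Each later round multiplies this expectation by at most $2/D$, since a site survives only if it is active for the question. Let $j\le t$ be the least nonnegative integer with $D^{2j}\ge|W|$. Then $D^j\le D\sqrt{|W|}$, and

$$
\sum_{i\in W}p_i\le(2/D)^{t-j}(6^j+2D)=O\big(D^{2-t}\sqrt{|W|}\big).
$$

Taking $W$ to index the $n$ largest entries of $p$ shows that the $n$-th largest is $O(D^{2-t}/\sqrt n)$. Thus $\|p\|_2^2=O(D^{4-2t}\log D)$ for every policy. By the Cauchy–Schwarz inequality,

$$
k^2f^*=O(D^{4-2t}\log D). \tag{7}
$$

The bounds in Eqs. (5) and (7) differ by a factor of $\Omega(D^{t-5}/\log D)$, whereas $k^{1/2-\epsilon}\le D^{t-6}$. An algorithm with that ratio would distinguish the two distributions. □

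## 7. Conclusion and Further Work

We have found the optimal approximation exponent for DEC-MDPs with nonnegative rewards. For teams of unrestricted size and fixed arity $r$, it is $1-1/r$ in the number of shared rewards per agent, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For two deterministic agents with event rewards it is $1/3$, under randomized ETH. For two stochastic agents it is $1/2$ for best-response algorithms, and for all polynomial-time algorithms under Assumption 14.

Theorems 4 and 8 use only linear optimization over the feasible sets, so they apply to any separable program of the form in Eq. (1) over polytopes. Square-root guarantees obtained by separating heavy and light coordinates are familiar in robust optimization (Bertsimas & Goyal, 2012), and Theorem 8 builds on that idea. For bilinear programs over explicitly given packing polytopes, polylogarithmic ratios are known (El Housni, Foussoul, & Goyal, 2022). Theorem 13 shows that, under randomized ETH, path polytopes admit no ratio polylogarithmic in $k$.

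The main open question is whether Assumption 14 can be replaced by a worst-case assumption. It would also be useful to know the exponent for two stochastic agents with a fixed number of decisions. Finally, our bounds are stated in terms of the number of interactions. The instances of Theorem 13 are much larger than $k$, and the best ratio as a function of the input size remains unknown.

## Appendix A. Proofs

**Proof of Lemma 12.** We pass to a densest subgraph, as is usual in arguments about short subdivisions of cliques (Kostochka & Pyber, 1988). Let $G$ be a subgraph that maximizes $\beta=|E(G)|/|V(G)|^{1+\epsilon}$, and let $m=|V(G)|$. Then $\beta\ge n^\epsilon$. Deleting a vertex cannot increase the ratio, so every vertex of $G$ has degree at least

$$
\beta\big(m^{1+\epsilon}-(m-1)^{1+\epsilon}\big)\ge\beta m^\epsilon .
$$

In particular, $m\ge n^\epsilon$.

Delete from $G$ any set $Z$ of at most $n^\epsilon/2$ vertices. All degrees remain at least $\beta m^\epsilon/2$. Suppose that a ball in $G-Z$ has $am$ vertices and that the ball of the next radius has $a'm$ vertices. The larger ball spans at least $am\cdot\beta m^\epsilon/4$ edges and at most $\beta(a'm)^{1+\epsilon}$ edges. Hence $(a')^{1+\epsilon}\ge a/4$. In terms of $y=\log_4(1/a)$ and $y'=\log_4(1/a')$, this reads

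$$
y'-1/\epsilon\le\frac{y-1/\epsilon}{1+\epsilon}.
$$

Initially $y\le\log_4n$. For some $R=O_\epsilon(\log\log n)$, every ball of radius $R$ in $G-Z$ therefore has at least $4^{-1-1/\epsilon}m$ vertices.

Put $g=\lfloor4^{1+1/\epsilon}\rfloor+1$, and choose $K\ge2g/\epsilon$ so that $L\ge2R$. Suppose that $G$ has $g$ vertices, no two of which are linked. For each pair, take a maximal family of connecting paths with disjoint interiors of at most $L$ vertices. The union of these interiors has at most $hL$ vertices. It meets the interior of every path between the pair that has at most $L$ interior vertices.

Let $Z$ be the union of these sets over all pairs, with the $g$ chosen vertices removed. For large $n$ we have $|Z|\le g^2hL\le n^\epsilon/2$. Two of the balls of radius $R$ around the chosen vertices must intersect in $G-Z$. Take a shortest path in $G-Z$ between any two distinct chosen vertices. Its interior has fewer than $2R$ vertices and avoids both $Z$ and the chosen vertices. This contradicts the construction of $Z$.

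Thus every $g$ vertices of $G$ include a linked pair. Since $m\ge n^\epsilon\ge h^{g}$, the Ramsey bound $R(g,h)\le h^{g-1}$ gives $h$ pairwise linked vertices. □

**Proof of Proposition 15.** Let $\Delta=\frac12D^{1/(4t+4)}$ and condition on the active pairs. Under the null distribution, the membership indicators are independent. Products $\chi_F$ of their standardized versions form an orthonormal basis. By the Cauchy–Schwarz inequality, it suffices to show that

$$
\Gamma=\sum_{1\le|F|\le\Delta}\mathbf E_{\rm planted}[\chi_F]^2\le1/D .
$$

Given the planted answers and $S$, the expectation of $\chi_F$ is zero unless every indicator in $F$ is forced to be 1. In that case it is $(D-1)^{|F|/2}$. Only sets $F$ that use one answer per question can therefore contribute.

Such a set is specified by a graph of active pairs without isolated vertices, together with one answer for each of its questions. Suppose that the graph has $l$ questions, $n$ sites and $e$ edges. Summing over the $D^{5l}$ choices of answers, the graph contributes at most

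$$
D^{5l}\cdot D^{e}\cdot\big(D^{-5l}D^{-(t+1)n}\big)^2=D^{\,e-5l-(2t+2)n}.
$$

Put $C=2t+2$. The graph has $v=l+n\le2\Delta$ vertices, so $v^{2C}\le D$. The probability that some $v$ vertices span at least $Cv$ active pairs is at most $(2D^{2t})^v(v^2/D)^{Cv}\le(2/D)^v$. With probability $1-o(1)$, then, only graphs with $e<Cv$ occur in $\Gamma$.

On a given vertex set there are at most $v^{2Cv}\le D^v$ such graphs, and each consists of active pairs with probability $D^{-e}$. Their expected total contribution is at most

$$
\sum_{l,n\ge1}D^{3l}\,D^{2tn}\,D^{l+n}\,D^{-5l-(2t+2)n}=\sum_{l,n\ge1}D^{-l-n}=O(D^{-2}).
$$

By Markov's inequality, $\Gamma\le1/D$ with probability $1-o(1)$. □
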